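# A Short Proof of the Fundamental Limits in Autocatalytic Pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siami, Motee, Buzi, Bamieh, Khammash and Doyle derived lower bounds on the $\mathcal L_2$-gain and the output energy of a glycolysis model with a chain of intermediate reactions of equal rates. This paper gives an elementary proof of both bounds. One weighted sum of the concentrations obeys an exact, unstable scalar equation in which the control does not appear, and we apply the Cauchy–Schwarz inequality to that equation. The gain bound holds for every continuous stabilizing state feedback. The energy bound holds for every bounded nonnegative trajectory of the undisturbed pathway, and near the equilibrium its leading term is twice the one originally stated. The method also proves their gain bound for cyclic networks, under the same conditions on the slopes of the reaction rates.

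## I. Introduction

An autocatalytic pathway must spend some of its product in order to make more. Glycolysis is the standard example: ATP is invested in the first reactions and recovered, with a surplus, in the last ones. An attempt to raise the ATP level therefore begins by lowering it, and this restricts what any regulatory mechanism can achieve.

Such restrictions have a long history in control theory. Reference [2] bounds the sensitivity of a linear loop by interpolation at its unstable zeros, [3] and [4] turn such zeros into exponentially weighted integral constraints in the time domain, and [5] and [6] relate unstable zero-dynamics to the least achievable output energy. For glycolysis, [7] derives a tradeoff between robustness and efficiency from a linearized two-state model, and [8] and [9] treat nonlinear models.

The subject of this paper is the main result of [1]: the limits on $\mathcal L_2$-gain and output energy for a nonlinear pathway with $n$ intermediates. These are Theorems 3 and 4 there, and its Theorems 1 and 2 are the case $n=1$. In [1], the gain limit is obtained from a linearization theorem, a reduction to the zero-dynamics, and a formula from linear $\mathcal H_\infty$ theory. The energy limit is obtained from a power series solution of a Hamilton–Jacobi–Bellman equation and a singularly perturbed Riccati equation.

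In this paper, we replace these tools by one identity. The weights that [1] finds as a left eigenvector of the linearized zero-dynamics turn out to give an *exact* scalar equation for the nonlinear chain (Lemma 2). The gain limit then follows in a few lines (Theorem 1). The energy limit needs one more estimate, proved by variation of constants (Theorem 2). That estimate also yields Theorem 5 of [1] on cyclic networks (Theorem 3).

The ingredients are not new. For $n=1$, the identity is a rearrangement of equation (15) of [1]. Integrating against a decaying exponential is the device of [3] and [4], and Lemma 3 is an estimate of the classical Lyapunov–Perron type [10]. Our contribution is to apply them directly to the nonlinear pathway. No result from these references is assumed.

## II. Minimal Pathway Model

Throughout, a bar denotes deviation from the equilibrium, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the norm of $\mathcal L_2(0,\infty)$.

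### A. Two-State Model

Let $y\ge0$ be the ATP concentration, $x_1\ge 0$ the lumped intermediate, $u$ the control, and $\delta$ a disturbance in ATP demand. The minimal model of [1] is

$$
\dot x_1=y^au-\frac{2Kx_1}{1+y^{2g}},\qquad
\dot y=(\alpha+1)\frac{2Kx_1}{1+y^{2g}}-\alpha y^au-(1+\delta),
$$

where $\alpha,K>0$ and $g\ge0$. Its equilibrium is $x_1^*=1/K$, $y^*=u^*=1$. Define $q$ by

$$
\frac{2}{1+y^{2g}}=1-q(y)\,\bar y,\qquad q(1)=g .
$$

This function is continuous on $[0,\infty)$, smooth near $1$, and tends to zero at infinity. Hence $q$ is bounded and $q(y)-g=O(|\bar y|)$ on all of $[0,\infty)$. If $g=0$, then $q\equiv0$.

### B. Performance Measures

We use the two measures of [1] for all models in this paper.

*1) $\mathcal L_2$-gain.* A state feedback, continuous near the equilibrium, *achieves the gain* $\gamma$ if it makes the equilibrium asymptotically stable for $\delta=0$ and

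$$
\int_0^\tau \bar y^2\,dt\le\gamma^2\int_0^\tau\delta^2\,dt
$$

for all $\tau\ge 0$ and all responses that start at the equilibrium and remain in some fixed neighborhood $\Omega$ of it. Let $\gamma^*$ be the infimum of the achievable gains, with $\gamma^*=\infty$ if there are none. By definition, every $\gamma>\gamma^*$ is achievable and no $\gamma<\gamma^*$ is.

*2) Output energy.* This is $\|\bar y\|^2$ for $\delta=0$, under a control that brings the given initial state to the equilibrium. We will use only that the trajectory is bounded.

### C. Origin of the Limits

In the two-state model, the control cancels from $w=\bar y+\alpha\bar x_1$:

$$
\dot w=\frac K\alpha\,w-\Big(\frac K\alpha+Kx_1q(y)\Big)\bar y-\delta .
$$

This equation is unstable, so $w$ stays bounded only if $\bar y$ does the work of holding it. In general, if $\dot w=\lambda w-h$ with $\lambda>0$, and $w$ and $h$ are bounded, then integrating $\frac{d}{dt}(e^{-\lambda t}w)=-e^{-\lambda t}h$ gives

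$$
w(0)=\int_0^\infty e^{-\lambda t}h(t)\,dt. \tag{1}
$$

To bound the gain, we test (1) with the pulse

$$
\delta(t)=\varepsilon e^{-\lambda t}\ \ (0\le t\le T),\qquad \delta(t)=0\ \ (t>T), \tag{2}
$$

where $\varepsilon,T>0$. It satisfies

$$
\int_0^\infty e^{-\lambda t}\delta\,dt=\sqrt{1-e^{-2\lambda T}}\;\frac{\|\delta\|}{\sqrt{2\lambda}} . \tag{3}
$$

**Lemma 1.** *Let a feedback achieve the gain $\gamma$, and fix $\lambda,T>0$. As $\varepsilon\to0$, the response to (2) from the equilibrium tends to the equilibrium uniformly on $[0,\infty)$. In particular, $\|\bar y\|\le\gamma\|\delta\|$ for small $\varepsilon$.*

*Proof.* Convergence on $[0,T]$ is continuous dependence on $\varepsilon$.¹ After time $T$ the disturbance is zero, so stability extends the convergence to $[T,\infty)$. Thus the response remains in $\Omega$ for small $\varepsilon$. ∎

¹ No Lipschitz condition is needed. Suppose that responses with $\varepsilon\to0$ reached the boundary of a fixed small ball by time $T$. Stopping them there and applying the Arzelà–Ascoli theorem would give an undisturbed solution that starts at the equilibrium and leaves it, contrary to stability.

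## III. Pathways With Multiple Intermediate Reactions

For $n\ge1$ intermediates, the model of [1] is

$$
\begin{aligned}
\dot x_i&=R_{i-1}-R_i,\qquad 1\le i\le n,\\
\dot y&=(\alpha+1)R_n-\alpha R_0-(1+\delta),
\end{aligned}\tag{4}
$$

for $x_i\ge0$ and $y\ge0$, with reaction rates

$$
R_0=y^au,\qquad R_i=Kx_i\ \ (1\le i<n),\qquad R_n=\frac{2Kx_n}{1+y^{2g}} .
$$

Again $\alpha,K>0$ and $g\ge0$. At the equilibrium, $x_i^*=1/K$, $y^*=u^*=1$, and every rate equals $1$. Set

$$
\rho=\Big(\frac{\alpha+1}{\alpha}\Big)^{1/n},\qquad \lambda=K(\rho-1),\qquad
\mathbf\Gamma=\frac{1}{(\rho-1)(K+g\alpha\rho^{n-1})},
$$

and

$$
w=\bar y+\alpha\sum_{i=1}^n\rho^{i-1}\bar x_i .
$$

**Lemma 2.** *For any control, every trajectory of (4) satisfies*

$$
\dot w=\lambda w-\beta\,\bar y-\delta,\qquad \beta=\lambda\big(1+\alpha\rho^{n-1}x_nq(y)\big). \tag{5}
$$

*The coefficient $\beta$ is a continuous function of the state and equals $1/\mathbf\Gamma$ at the equilibrium.*

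*Proof.* We have $\dot x_i=\bar R_{i-1}-\bar R_i$ and $\dot y=\alpha\rho^n\bar R_n-\alpha\bar R_0-\delta$. Hence $\bar R_0$ cancels from $\dot w$, and

$$
\dot w=\alpha(\rho-1)\sum_{i=1}^n\rho^{i-1}\bar R_i-\delta .
$$

Now substitute

$$
\bar R_i=K\bar x_i\ \ (1\le i<n),\qquad \bar R_n=K\bar x_n-Kx_nq(y)\bar y. \tag{6}
$$

The terms $K\bar x_i$ contribute $\lambda(w-\bar y)$, and the remaining term completes (5). At the equilibrium, $x_nq(y)=g/K$, which gives $\beta=1/\mathbf\Gamma$. ∎

### A. $\mathcal L_2$-Gain Disturbance Attenuation

**Theorem 1** ([1, Theorems 1 and 3]). *For the pathway (4), $\gamma^*\ge\mathbf\Gamma$.*

*Proof.* Let a feedback achieve the gain $\gamma$, and apply the pulse (2) with small $\varepsilon$. The response is bounded by Lemma 1, and $w(0)=0$. By (1), (5) and the Cauchy–Schwarz inequality,

$$
\int_0^\infty e^{-\lambda t}\delta\,dt=-\int_0^\infty e^{-\lambda t}\beta\,\bar y\,dt\le \sup_t|\beta|\;\frac{\gamma\|\delta\|}{\sqrt{2\lambda}} .
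$$

By (3), this says $\sqrt{1-e^{-2\lambda T}}\le\gamma\sup_t|\beta|$. As $\varepsilon\to0$, Lemma 1 gives $\sup_t|\beta|\to1/\mathbf\Gamma$. Letting $T\to\infty$ yields $\gamma\ge\mathbf\Gamma$. ∎

The proof exhibits a disturbance that no controller can reject: a small surge in demand that fades at the rate $\lambda$.

### B. Total Output Energy

As in [1], let

$$
z=(\bar x_1+\bar y/\alpha,\ \bar x_2,\dots,\bar x_n),\qquad z_0=z(0).
$$

Then $w=\alpha\sum_i\rho^{i-1}z_i$, and the hard limit function of [1] is

$$
\mathbf H(z_0)=\frac{K\,w(0)^2}{(\rho-1)(K+g\alpha\rho^{n-1})^2}=\lambda\,\mathbf\Gamma^2\,w(0)^2 .
$$

When $g>0$, the coefficient $\beta$ varies along the trajectory. The next lemma lets us control this variation uniformly over all controllers.

**Lemma 3.** *For every square matrix $A$ and every $\lambda>0$, there are $\eta,C>0$ with the following property. If $z$ is bounded and locally absolutely continuous on $[0,\infty)$, and*

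$$
|\dot z-Az|\le\eta|z|+(1+|z|)\,m(t)
$$

*almost everywhere for some $m\ge0$ with $\|m\|\le\eta$, then*

$$
|z(t)|\le Ce^{\lambda t/2}\big(|z(0)|+\|m\|\big)\qquad\text{for all }t\ge0 .
$$

*Proof.* Choose $\mu\in(0,\lambda/2]$ so that $N=A-\mu I$ has no eigenvalue on the imaginary axis, and let $P$ be the spectral projection onto the stable subspace of $N$. Put $G(t)=e^{Nt}P$ for $t\ge0$ and $G(t)=-e^{Nt}(I-P)$ for $t<0$. Since $G$ decays exponentially in both directions, some constant $C_0$ bounds its $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_\infty$ norms on $\mathbb R$.

Apply variation of constants to the bounded function $e^{-\mu t}z$, integrating its stable part forward from $0$ and its unstable part backward from $\infty$:

$$
e^{-\mu t}z(t)=G(t)z(0)+\int_0^\infty G(t-s)\,e^{-\mu s}(\dot z-Az)(s)\,ds .
$$

Let $M=\sup_te^{-\mu t}|z(t)|$, which is finite. Then $e^{-\mu s}|\dot z-Az|\le\eta M+(1+M)m$, so

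$$
M\le C_0\big(|z(0)|+\eta M+(1+M)\|m\|\big)\le C_0\big(|z(0)|+\|m\|\big)+2C_0\eta M .
$$

Take $\eta=1/(4C_0)$ and $C=2C_0$. ∎

**Theorem 2.** *There is a constant $c\ge0$, depending only on $\alpha,K,g,n$ and equal to zero if $g=0$, such that every bounded nonnegative trajectory of (4) with $\delta=0$ satisfies*

$$
\int_0^\infty(y-y^*)^2\,dt\ \ge\ \frac{2\,\mathbf H(z_0)}{(1+c|z_0|)^2}. \tag{7}
$$

*Proof.* We may assume that $Y=\|\bar y\|$ is finite. By (1), (5) and the Cauchy–Schwarz inequality, $|w(0)|\le Y\|e^{-\lambda t}\beta\|$. Since $\|e^{-\lambda t}\|=1/\sqrt{2\lambda}$, the triangle inequality gives

$$
\sqrt{2\mathbf H(z_0)}\le Y\Big(1+\sqrt{2\lambda}\,\mathbf\Gamma\,\big\|e^{-\lambda t}(\beta-1/\mathbf\Gamma)\big\|\Big). \tag{8}
$$

If $g=0$, then $\beta\equiv1/\mathbf\Gamma$ and the proof is complete.

Let $g>0$. All constants below depend only on $\alpha,K,g,n$. On the whole nonnegative orthant, $\bar x_i=z_i+O(|\bar y|)$ and $0\le x_n\le K^{-1}+\alpha^{-1}+|z|$. By (5), (6) and the bounds on $q$,

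$$
\beta-1/\mathbf\Gamma=O(|z|+|\bar y|),\qquad \bar R_i=Kz_i+O\big((1+|z|)|\bar y|\big)\quad(1\le i\le n).
$$

Moreover, $\dot z_1=\rho^n\bar R_n-\bar R_1$ and $\dot z_i=\bar R_{i-1}-\bar R_i$ for $i\ge2$. Hence $|\dot z-Az|\le L(1+|z|)|\bar y|$ for a constant matrix $A$ and some $L>0$.

If $Y\le\eta/L$, then Lemma 3 with $m=L|\bar y|$ gives $\|e^{-\lambda t}z\|=O(|z_0|+Y)$. In that case (8) becomes

$$
\sqrt{2\mathbf H(z_0)}\le Y\big(1+c_1(|z_0|+Y)\big) \tag{9}
$$

for a constant $c_1$.

Choose $\kappa$ with $\sqrt{2\mathbf H(z)}\le\kappa|z|$ for all $z$, and put $c=\max\{c_1(1+\kappa),\ \kappa L/\eta\}$. If $Y>\kappa|z_0|$ or $Y>\eta/L$, then $Y(1+c|z_0|)\ge\kappa|z_0|$, which implies (7). Otherwise (9) applies with $Y\le\kappa|z_0|$, and this also implies (7). ∎

Theorems 2 and 4 of [1] assert that $\|\bar y\|^2\ge\mathbf H(z_0)+J(z_0)$, where $J$ is $O(|z_0|^3)$ near the origin and vanishes for $g=0$. This follows from (7) with

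$$
J(z)=\min\Big\{0,\ \frac{2\mathbf H(z)}{(1+c|z|)^2}-\mathbf H(z)\Big\},
$$

which is zero whenever $c|z|\le\sqrt2-1$. In fact, (7) gives the stronger bound $2\mathbf H(z_0)-O(|z_0|^3)$.

## IV. General Autocatalytic Pathways

We now turn to the cyclic networks of [1]:

$$
\begin{aligned}
\dot x_1&=-f_1(x_1)+u,\\
\dot x_i&=-f_i(x_i)+g_{i-1}(x_{i-1}),\qquad 2\le i\le n,\\
\dot y&=-f_{n+1}(y)+g_n(x_n)-\alpha u+\delta ,
\end{aligned}\tag{10}
$$

with $\alpha>0$. A prime denotes the derivative at a given equilibrium of the undisturbed network.

**Assumption 1.** All rate functions are continuous near the equilibrium and differentiable at it. For $i\le n$, the functions $f_i$ and $g_i$ are increasing, and $f_1'=\dots=f_n'=:a$.

**Theorem 3** ([1, Theorem 5]). *Under Assumption 1, suppose that $r:=(g_1'\cdots g_n'/\alpha)^{1/n}>a$. Then the network (10) satisfies*

$$
\gamma^*\ge\frac1{|f_{n+1}'+r-a|}>0,
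$$

*where $1/0$ is read as $\infty$. The absolute value can be dropped if $f_{n+1}$ is increasing.*

*Proof.* Put $\lambda=r-a$ and $b=f_{n+1}'+\lambda$. Since $r>a\ge0$, every $g_i'$ is positive. Define $v_1=\alpha$ and $v_{i+1}=rv_i/g_i'$, so that $v_{n+1}=1$. The control cancels from $w=\bar y+\sum_{i=1}^n v_i\bar x_i$:

$$
\dot w=\sum_{i=1}^n\big(v_{i+1}g_i(x_i)-v_if_i(x_i)\big)-f_{n+1}(y)+\delta
=\lambda w-b\,\bar y+\delta+\psi .
$$

Here $\psi=o(|z|+|\bar y|)$ at the equilibrium, with $z$ defined as in Section III-B.

The control also cancels from $\dot z$. Apart from a term linear in $\delta$, this derivative is a function of $(z,\bar y)$ that vanishes and is differentiable at the origin. Let $A$ be its Jacobian in $z$, and take $\eta$ from Lemma 3. Near the equilibrium, for some constant $L$,

$$
|\dot z-Az|\le\eta|z|+L(|\bar y|+|\delta|).
$$

Let a feedback achieve the gain $\gamma$, and apply the pulse (2) with $T$ fixed and $\varepsilon\to0$. By Lemma 1, $m=L(|\bar y|+|\delta|)$ has norm $O(\varepsilon)$. Lemma 3 then gives $\int_0^\infty e^{-\lambda t}(|z|+|\bar y|)\,dt=O(\varepsilon)$. Since the response tends uniformly to the equilibrium, $\int_0^\infty e^{-\lambda t}|\psi|\,dt=o(\varepsilon)$. Therefore (1) gives

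$$
\int_0^\infty e^{-\lambda t}\delta\,dt=b\int_0^\infty e^{-\lambda t}\bar y\,dt+o(\varepsilon)\le\frac{|b|\,\gamma\|\delta\|}{\sqrt{2\lambda}}+o(\varepsilon).
$$

Use (3), divide by $\|\delta\|$, and let $\varepsilon\to0$ and then $T\to\infty$. The result is $\gamma|b|\ge1$. ∎

## V. Examples

**Example 1.** The factor $2$ in (7) cannot be increased in general. Take $n=1$ and $g=0$, so that $\dot w=\lambda(w-\bar y)$ and $\mathbf H(z_0)=w(0)^2/\lambda$. Let $s=\bar y-2w$. The control enters $\dot s$ with coefficient $-\alpha y^a$, so near the equilibrium a smooth feedback enforces $\dot s=-s$. Then $\dot w=-\lambda(w+s)$, and the closed loop is asymptotically stable. For small initial deviations with $s(0)=0$, we get $\bar y=2w(0)e^{-\lambda t}$ and $\|\bar y\|^2=2\mathbf H(z_0)$.

**Example 2.** Theorem 1 does not depend on the rates being equal. Replace $K$ in $R_i$ by $K_i>0$, so that $x_i^*=1/K_i$. Let $\lambda$ be the unique positive root of

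$$
\prod_{i=1}^n\Big(1+\frac{\lambda}{K_i}\Big)=1+\frac1\alpha .
$$

Put $v_1=\alpha$ and $v_{i+1}=(1+\lambda/K_i)v_i$, so that $v_{n+1}=\alpha+1$. Then $w=\bar y+\sum_{i=1}^nv_i\bar x_i$ satisfies $\dot w=\sum_{i=1}^n(v_{i+1}-v_i)\bar R_i-\delta$. This is (5) with $\beta=\lambda(1+v_nx_nq(y))$, and the proof of Theorem 1 gives

$$
\gamma^*\ge\Big[\lambda\Big(1+\frac{g(\alpha+1)}{K_n+\lambda}\Big)\Big]^{-1}.
$$

## VI. Conclusion

The hard limits of [1] for the glycolysis chain come from one weighted sum of concentrations, on which the control has no direct effect and which diverges unless the ATP level moves. The gain limit measures the movement needed to absorb a fading pulse in demand. The energy limit measures the movement needed to absorb an initial imbalance. For cyclic networks satisfying the hypotheses of Theorem 3, the same scalar equation holds up to a remainder that does not affect the gain limit.
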